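# On the Limits of Convergence Guarantees for Backward Reachable Sets of Robust Controlled Invariant Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** For linear systems with compact convex data, Liu and Ozay proved that the backward reachable sets of a robust controlled invariant set (RCIS) converge exponentially fast to the maximal RCIS, provided one of them contains the initial set in its interior. We establish limits on improving this result, using only the system $x(t+1)=\alpha x(t)+u(t)+d(t)$ with separate rational polytopic bounds on $x$, $u$ and $d$. If $\alpha\ge0$, or if there is no disturbance, two steps decide the interior condition. For every rational $\alpha<0$, the condition is undecidable in dimension 14. For $-1<\alpha<0$, this holds even when the maximal RCIS is the unit cube. For $\alpha=-1/2$ in dimension 18, convergence to the maximal RCIS is $\Pi^0_2$-complete, and it can be slower than any prescribed computable nonincreasing rate. The last bound is tight, since every convergent rational instance obeys some such rate.

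## I. Introduction

A robust controlled invariant set (RCIS) certifies that a constrained system can be kept safe forever. Its backward reachable sets are again RCISs, so they can be used to enlarge a small certificate step by step [2], [3]. This is the *inside-out* algorithm. The same sets describe how the feasible region of a predictive controller grows with its horizon. In both uses, one wants to know whether the maximal RCIS is approached, and after how many steps.

Without disturbances, controllability and stabilizability give conditions for convergence [2], [4]. With disturbances, Liu and Ozay [1] proved exponential convergence under an *interior condition*: the initial set lies in the interior of its $k$-step backward reachable set for some $k$. For polytopes and a given $k$, a linear program checks this. Their result gives no bound on the values of $k$ that must be tried. They also note that the condition is not necessary, and they leave the estimation of the constants in the rate for future work.

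This work shows that these gaps cannot be closed in general. We use the scalar example of [1], read in $\mathbb R^n$, so every system matrix is a multiple of the identity.

- The sign of the multiplier $\alpha$ separates two extremes. The interior condition is settled at $k=2$ when $\alpha\ge0$. It is undecidable in dimension 14 for each rational $\alpha<0$.
- For $\alpha=-1/2$, no algorithm that always terminates can return valid constants for the rate, even if it is given the maximal RCIS.
- For $\alpha=-1/2$ in dimension 18, convergence has no complete finite certificate. Without the interior condition, the only general restriction on its speed is that some computable rate holds.

The closest hardness result we know is the undecidability of safety in Minkowski games [5]. It concerns membership in a winning region, whereas in our first construction that region can be a known cube. To our knowledge, the lower bounds above are new. Our encoding of computations by affine contractions is adapted from Dube [6].

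Section II fixes the setting. The results are stated in Section III and proven in Section IV. Section V works out an example, Section VI compares with earlier work, and Section VII concludes. Auxiliary proofs are in the Appendix.

**Notation:** $P+Q$ is the Minkowski sum, $P-Q=P+(-Q)$, and $P\ominus Q=\{x\mid x+Q\subseteq P\}$. The support function of $P$ is $h_P$, the closed Euclidean unit ball is $\mathbb B$, and $d_H$ is the Hausdorff distance. The normal cone $\mathcal N(P,y)$ consists of the linear functionals maximized over $P$ at $y$. We set $\operatorname{conv}\emptyset=\emptyset$, $\operatorname{cone}\emptyset=\{0\}$ and $s_+=\max(s,0)$.

## II. Preliminaries

We study the system
$$x(t+1)=\alpha x(t)+u(t)+d(t),\qquad x\in X,\quad u\in U,\quad d\in D,\tag{1}$$
where $X,U,D\subseteq\mathbb R^n$ are nonempty, compact and convex. Let
$$Pre(C)=\{x\in X\mid \exists u\in U,\ \alpha x+u+D\subseteq C\}.$$
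A set $C$ is an RCIS if $C\subseteq Pre(C)$. The maximal RCIS $C_{max}$ is compact and convex, and $Pre(C_{max})=C_{max}$. By compactness, the *outside-in* iterates $Pre^k(X)$ decrease to $C_{max}$ [3], [7].

For a nonempty compact convex RCIS $C_0$, put
$$C_k=Pre^k(C_0),\qquad e_k=d_H(C_k,C_{max}),\qquad k_0=\inf\{k\ge1\mid C_0\subseteq\operatorname{int}C_k\}.$$
The interior condition is $k_0<\infty$. By [1, Theorem 1], it implies that there are integers $N_0\ge0$, $N>0$ and scalars $c>0$, $\gamma\in(0,1)$ with
$$e_{N_0+kN}\le c\gamma^k\quad\text{for all }k\ge0.\tag{2}$$

**Definition 1.** For a fixed rational $\alpha$, an *instance* is a tuple $(X,U,D,C_0)$ of rational polytopes, each containing the origin in its interior, such that $C_0$ is an RCIS.

We use two standard facts. The first is the cancellation law [8]: for nonempty compact convex sets, $P+R\subseteq Q+R$ implies $P\subseteq Q$. In particular, $(Q+R)\ominus R=Q$. The second is that for polytopes,
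$$\mathcal N(P\cap Q,y)=\mathcal N(P,y)+\mathcal N(Q,y),\qquad \mathcal N(P+Q,y+y')=\mathcal N(P,y)\cap\mathcal N(Q,y'),\tag{3}$$
where $y\in P\cap Q$ in the first identity, and $y\in P$, $y'\in Q$ in the second.

Turing machines are deterministic and take an integer $\ell\ge0$ as input. Halting on input $0$ is undecidable, and halting on all inputs is $\Pi^0_2$-complete [9].

> *(i) Can $k_0$, or the constants in (2), be bounded from the data? (ii) Can the interior condition be replaced by an exact test for convergence? (iii) How slow can convergence be without it?*

## III. Main Results

A scalar example shows the role of the sign of $\alpha$.

**Example 1.** Let $\alpha=-1/2$, $X=[-3,3]$, $U=[-1/2,1]$ and $D=C_0=[-1,1]$. Then $C_1=[-1,2]$ and $C_2=[-3,2]$, so $k_0=2$. The left endpoint moves only after the right endpoint has moved.

For $\alpha<0$, progress in a direction thus depends on earlier progress in the opposite direction. In higher dimensions, erosion by $D$ also couples different directions. If either effect is absent, the interior condition is easy to decide.

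**Theorem 1.** *Consider compact convex data in any dimension. If $\alpha\ge0$ or $D=\{0\}$, then $k_0\le2$ or $k_0=\infty$.*

Together, the two effects can simulate any computation.

**Theorem 2.** *Fix a rational $\alpha<0$. From a Turing machine $M$, one can compute an instance in $\mathbb R^{14}$ with $X=[-1,1]^{14}$ and $C_0\subseteq\frac12X$ such that:*

*(a) $k_0<\infty$ if and only if $M$ halts on input $0$. In that case, $k_0$ exceeds the running time of $M$.*

*(b) If $\alpha>-1$, then $C_{max}=X$ and $e_k\ge1/2$ for all $k<k_0$. If moreover $k_0<\infty$, then $C_k=X$ for some $k$.*

**Corollary 1.** *Let $\alpha=-1/2$, and consider instances with $C_{max}=X=[-1,1]^{14}$. No algorithm terminates on all of them and returns an upper bound on $k_0$ whenever $k_0<\infty$. No algorithm terminates on all of them and returns rational constants satisfying (2) whenever $k_0<\infty$.*

The next theorem addresses questions (ii) and (iii). Let $\delta_\ell=16^{-(\ell+2)^2}$.

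**Theorem 3.** *Let $\alpha=-1/2$. From a Turing machine $M$, one can compute an instance in $\mathbb R^{18}$ such that:*

*(a) $e_k\to0$ if and only if $M$ halts on every input.*

*(b) If $M$ runs for at least $k$ steps on input $\ell$, then $e_k\ge\delta_\ell/15$.*

Call $(\epsilon_k)$ a *computable rate* if it is a computable nonincreasing sequence of positive rationals that tends to $0$.

**Corollary 2.** *Let $\alpha=-1/2$ and $n=18$.*

*(a) The set of instances with $e_k\to0$ is $\Pi^0_2$-complete.*

*(b) For every computable rate $(\epsilon_k)$, some instance satisfies $e_k\to0$ and $e_k\ge\epsilon_k$ for all $k$.*

*(c) Every instance with $e_k\to0$ satisfies $e_k\le\epsilon_k$ for some computable rate and all $k$.*

The interior condition can be confirmed in finite time whenever it holds. By part (a), no condition with this property is equivalent to convergence, or to its failure. Part (b) rules out every general rate, including $1/k$ and $1/\log\log k$.

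## IV. Proofs of the Main Results

Throughout this section, $\alpha=-1/\beta$ with $\beta>0$, so that
$$Pre(C)=X\cap\big(\beta U-\beta(C\ominus D)\big).\tag{4}$$

### A. Two tools

The first lemma lets a single disturbance set impose several requirements at once.

**Lemma 1.** *Let $K_1,\dots,K_m$ and $G$ be nonempty polytopes, and put*
$$U=\beta^{-1}\Big(G+\sum_iK_i\Big),\qquad D=\operatorname{conv}\bigcup_j\Big(G+\sum_{i\ne j}K_i\Big),$$
$$\Phi(Y)=(X\ominus D)\cap\bigcap_j(K_j-\beta Y).$$
*If $C$ is compact and convex and $C\ominus D\ne\emptyset$, then $Pre(C)\ominus D=\Phi(C\ominus D)$. If $Y_0\subseteq\Phi(Y_0)$ is nonempty, compact and convex, then $C_0=Y_0+D$ is an RCIS, and $Y_k:=C_k\ominus D$ equals $\Phi^k(Y_0)$.*

*Proof.* Let $Y=C\ominus D$. Eroding a convex set by the convex hull of a union gives the intersection of the separate erosions. Hence, by cancellation,
$$(\beta U-\beta Y)\ominus D=\bigcap_j\Big[\Big(G+\sum_iK_i-\beta Y\Big)\ominus\Big(G+\sum_{i\ne j}K_i\Big)\Big]=\bigcap_j(K_j-\beta Y).$$
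With (4), this proves the first claim. The second follows from it, since $(Y_0+D)\ominus D=Y_0$. ∎

We always take for $G$ a cube so large that $U$, $D$ and $Y_0+D$ contain the origin in their interiors.

The second lemma, proven in the Appendix, encodes a machine by a decreasing sequence of polytopes.

**Lemma 2.** *From $M$, one can compute rational half-spaces $H,H'\subseteq\mathbb R^6$ and finitely many rational affine maps $F_i(z)=L_iz+f_i$ of $\Gamma_0=[0,1]^6$ into itself, with $\|L_i\|_\infty\le1/16$, as follows. Put*
$$F(\Theta)=\operatorname{conv}\bigcup_iF_i(\Theta),\qquad\Gamma_{k+1}=F(\Gamma_k),\qquad\Gamma=\bigcap_k\Gamma_k.$$
*Then $F(\Gamma)=\Gamma$, and:*

*(a) If $M$ runs for at least $k$ steps on input $0$, then $\Gamma_k\cap H\neq\emptyset$. If it halts on input $0$, then $\Gamma_k\cap H=\emptyset$ for some $k$.*

*(b) $\Gamma\cap H'\ne\emptyset$. If $M$ halts on every input, then $z_6=0$ on $\Gamma\cap H'$.*

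*(c) If $M$ runs for at least $k$ steps on input $\ell$, then some $z\in\Gamma_k\cap H'$ has $z_6\ge\delta_\ell$.*

*Neither $H$ nor the first five coordinates of $F_i$ involve $z_6$. Thus (a) also holds in $\mathbb R^5$, with the last coordinate deleted.*

### B. Proof of Theorem 2

We first reduce the interior condition to an elimination process. Given $Z_1,Z_2,Z_3\subseteq\mathbb R^r$, define
$$W^0_j=Z_j,\qquad W^{k+1}_j=Z_j\cap-\big(\operatorname{conv}W^k_{j'}+\operatorname{conv}W^k_{j''}\big),\tag{5}$$
where $\{j,j',j''\}=\{1,2,3\}$. These sets decrease with $k$. The sets $Z_j$ need not be convex, although all the data of the system will be.

**Theorem 4.** *Let $\alpha<0$ be rational, and let each $Z_j$ be a nonempty finite union of rational polytopes. One can compute $U,D,C_0\subseteq\mathbb R^{r+2}$ with the following property. For every rational polytope $X$ with $C_0\subseteq\operatorname{int}X$, the tuple $(X,U,D,C_0)$ is an instance, and for all $k\ge0$,*
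$$C_0\subseteq\operatorname{int}C_{k+1}\iff W_1^k=W_2^k=W_3^k=\emptyset.$$

*Proof.* Identify $\mathbb R^{r+2}$ with $\{(a,\xi)\in\mathbb R^3\times\mathbb R^r\mid a_1+a_2+a_3=0\}$. Define the nonzero functionals
$$p_{j,v}(a,\xi)=\langle v,\xi\rangle-a_j.$$
Let $y^j$ be the point with $\xi=0$, $a_j=2$ and $a_{j'}=a_{j''}=-1$. Let $Y_0$ be the triangle with vertices $y^1,y^2,y^3$, and let $Q$ be a cube containing $(1+\beta)Y_0$ in its interior. For each nonempty polytope $P$ in the union $Z_j$, put
$$K_{j,P}=\{y\in Q\mid p_{j,v}(y)\le1-2\beta\ \text{ for all }v\in P\}.$$
This is a rational polytope, because only the vertices of $P$ matter.

The value $p_{j,v}(y^m+\beta y^j)$ equals $1-2\beta$ if $m\ne j$, and it is smaller if $m=j$. Thus $y^m+\beta y^j\in K_{j,P}$. The normal cone at this point is $\operatorname{cone}\{p_{j,v}\mid v\in P\}$ if $m\neq j$, and $\{0\}$ if $m=j$. Since
$$y^m=(y^m+\beta y^j)-\beta y^j,\tag{6}$$
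we have $Y_0\subseteq K_{j,P}-\beta Y_0$.

Define $U$, $D$ and $C_0=Y_0+D$ by Lemma 1. If $C_0\subseteq\operatorname{int}X$, then $Y_0\subseteq\operatorname{int}(X\ominus D)$. Hence $Y_0\subseteq\Phi(Y_0)$, and we have an instance.

Put $V_j^k=\{v\in Z_j\mid -p_{j,v}\in\mathcal N(Y_k,y^j)\}$. Applying (3) to $Y_{k+1}=\Phi(Y_k)$, with the decomposition (6), gives
$$\mathcal N(Y_{k+1},y^m)=\operatorname{cone}\{p_{j,v}\mid j\ne m,\ v\in V^k_j\}.\tag{7}$$

We claim that $V^k_j=W^k_j$. On $Y_0$, the functional $-p_{j,v}$ equals $a_j$, which is maximal at $y^j$. Hence $V^0_j=Z_j$. By (7), a point $v\in Z_j$ belongs to $V_j^{k+1}$ exactly when
$$-p_{j,v}=\lambda'p_{j',v'}+\lambda''p_{j'',v''}$$
for some $\lambda',\lambda''\ge0$, $v'\in\operatorname{conv}V^k_{j'}$ and $v''\in\operatorname{conv}V^k_{j''}$. Here the term of an empty set is omitted. Restricting to $\xi=0$ and using $a_j=-a_{j'}-a_{j''}$ forces $\lambda'=\lambda''=1$, so both terms are present. The remaining condition is $v+v'+v''=0$. This is the recursion (5), which proves the claim.

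Finally, $C_0\subseteq\operatorname{int}C_{k+1}$ is equivalent to $Y_0\subseteq\operatorname{int}Y_{k+1}$. This holds exactly when the three cones in (7) are zero. ∎

We now use Lemma 2(a) in $\mathbb R^5$ and write $\mathbb R^{12}=\mathbb R\times\mathbb R\times\mathbb R^5\times\mathbb R^5$. For convex $\Theta\subseteq\Gamma_0$, let
$$
\begin{aligned}
Z_1(\Theta)&=\bigcup_i\{(1,0,z,2F_i(z))\mid z\in\Theta\}\ \cup\ \{(-1,0,z,0)\mid z\in\Theta\cap H\},\\
Z_2(\Theta)&=\{(0,\pm1,-z,-z)\mid z\in\Theta\},\\
Z_3&=\{(\pm1,0,0,w),\ (0,\pm1,w,0)\mid w\in[-2,2]^5\}.
\end{aligned}
$$
Run (5) with $Z_1=Z_1(\Gamma_0)$, $Z_2=Z_2(\Gamma_0)$ and $Z_3$. The first two coordinates serve as flags that dictate how a point can be decomposed.

**Lemma 3.** *(a) If $\Gamma_m\cap H=\emptyset$, then $W_1^{2m+3}=W_2^{2m+3}=W_3^{2m+3}=\emptyset$. (b) If $\Gamma_m\cap H\ne\emptyset$, then $W_2^m\neq\emptyset$.*

*Proof.* (a) Suppose $W_2^k\subseteq Z_2(\Theta)$ with $\Theta$ convex. Take $v_1\in W_1^{k+1}$ and write $v_1+v_2+v_3=0$ as in (5). The first coordinate of $v_2$ is $0$, so that of $v_3$ is $\pm1$. As $v_3\in\operatorname{conv}Z_3$, its third block vanishes. The third block of $v_1$ is then minus that of $v_2$, and so it lies in $\Theta$. Hence $W_1^{k+1}\subseteq Z_1(\Theta)$.

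Next take $v_2=(0,\pm1,-z,-z)\in W_2^{k+2}$. Write $v_1+v_2+v_3=0$ with $v_1\in\operatorname{conv}Z_1(\Theta)$ and $v_3\in\operatorname{conv}Z_3$. The second coordinate forces $v_3=(0,\mp1,w,0)$. So $v_1$ has first coordinate $0$ and last block $z$. A convex combination representing $v_1$ must put weight $1/2$ on each sign of the first coordinate. Therefore $\Theta\cap H\ne\emptyset$ and $z\in F(\Theta)$.

By induction, $W_2^{2m}\subseteq Z_2(\Gamma_m)$. If $\Gamma_m\cap H=\emptyset$, the last paragraph gives $W_2^{2m+2}=\emptyset$. All three sets are then empty one step later.

(b) Let $R_k=Z_3\cap-(\operatorname{conv}Z_1(\Gamma_k)+\operatorname{conv}Z_2(\Gamma_k))$. We prove for $k\le m$ that
$$W_1^k\supseteq Z_1(\Gamma_k),\qquad W_2^k\supseteq Z_2(\Gamma_k),\qquad W_3^k\supseteq R_k.$$
This is clear for $k=0$. Assume it for some $k<m$. Then $W_3^{k+1}\supseteq R_k\supseteq R_{k+1}$.

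For $v_1=(\pm1,0,z,y)\in Z_1(\Gamma_{k+1})$, take $v_2=(0,0,-z,-z)\in\operatorname{conv}Z_2(\Gamma_k)$. Then $-v_1-v_2=(\mp1,0,0,z-y)\in R_k$, so $v_1\in W_1^{k+1}$.

For $v_2=(0,\pm1,-z,-z)\in Z_2(\Gamma_{k+1})$, write $z$ as a convex combination $\sum_i\theta_iF_i(z^i)$ with $z^i\in\Gamma_k$. Choose $z^*\in\Gamma_k\cap H$ and put $\bar z=\frac12(z^*+\sum_i\theta_iz^i)$. Then $v_1=(0,0,\bar z,z)\in\operatorname{conv}Z_1(\Gamma_k)$, and $-v_1-v_2=(0,\mp1,z-\bar z,0)\in R_k$. So $v_2\in W_2^{k+1}$. ∎

Apply Theorem 4 to these sets. Choose for $X$ a centered cube so large that $C_0\subseteq\frac12X$ and, if $\alpha>-1$, also $\alpha X+D\subseteq\operatorname{int}X$. Rescale all four polytopes so that $X=[-1,1]^{14}$. Part (a) of Theorem 2 now follows from Lemmas 2(a) and 3.

For part (b), the input $u=0$ keeps $X$ invariant, so $C_{max}=X$. If $k<k_0$, some $x\in C_0$ lies on the boundary of $C_k$. Let $p$ be a unit outer normal there. The point $x+p/2\in X$ is at distance $1/2$ from $C_k$, so $e_k\ge1/2$.

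If $k_0<\infty$, then $C_k\to X$ by (2). Choose $\lambda<1$ with $\alpha X+D\subseteq\lambda X$. For large $k$ we have $X\subseteq C_k+(1-\lambda)X$, and cancellation gives $\lambda X\subseteq C_k$. Then $C_{k+1}=X$. This completes the proof of Theorem 2. ∎

### C. Proof of Theorem 3

Here $\beta=2$, and we use Lemma 2 in $\mathbb R^6$. The sets $Y_k$ will be described by four convex functions. Two of them compute the support function of $\Gamma$. The other two fall to zero only as fast as $\max\{z_6\mid z\in\Gamma_k\cap H'\}$ allows.

**Step 1: the recursion.** Write the state as $(a,\xi)$, with $a\in\mathbb R^4$ and $\xi=(\mu,\eta,\sigma,\tau)\in\mathbb R^6\times\mathbb R^6\times\mathbb R\times\mathbb R$. Let
$$\Xi=\{\xi\mid\|\mu\|_1,\|\eta\|_1,|\sigma|,|\tau|\le1\},$$
and define
$$
\begin{aligned}
\Psi_1(a,\xi)&=\tfrac12a_2+9\|\mu\|_1,\\
\Psi_2(a,\xi)&=\tfrac12a_1+9\|\eta\|_1,\\
\Psi_3(a,\xi)&=a_1+a_4+\max_{z\in\Gamma_0\cap H'}\big[-(2\sigma+\tau)z_6-\langle\mu+\eta,z\rangle\big],\\
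\Psi_4(a,\xi)&=a_3+|\sigma+2\tau|.
\end{aligned}
$$
We also need four finite families $\mathcal K_j$ of functions of $\xi$. Each function is linear on the indicated subspace and equals $+\infty$ elsewhere.

- $\mathcal K_1$ contains only the function $0$ on $\{\mu+\eta=0\}$.
- $\mathcal K_2$ contains, for each $i$, the function $-4\langle\eta,f_i\rangle$ on $\{\mu+16L_i^\top\eta=0\}$.
- $\mathcal K_3$ contains only the function $0$ on $\{\sigma=0\}$.
- $\mathcal K_4$ contains only the function $0$ on $\{\tau=0\}$.

Put $\bar\varphi=(-5,-5,0,0)$. For a tuple $\varphi=(\varphi_1,\dots,\varphi_4)$ of continuous convex functions on $\Xi$, define
$$(T\varphi)_j(\xi)=\max\Big\{\bar\varphi_j,\ \max_{\kappa\in\mathcal K_j}\min_{\xi'\in\Xi}\big[\kappa(\xi+2\xi')+\Psi_j(\varphi(\xi'),\xi')\big]\Big\}.\tag{8}$$
Every minimum is finite, as the choices of $\xi'$ below show. The operator $T$ is monotone, and it preserves convex piecewise affine tuples.

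For nonempty compact convex $\Theta\subseteq\Gamma_0$, let
$$A_\Theta(\xi)=h_\Theta(\mu+\eta),\qquad B_\Theta(\xi)=\max_i\max_{z\in\Theta}\big[-\tfrac14\langle\mu,z\rangle-4\langle\eta,F_i(z)\rangle\big].$$
On $\Xi$, both are at most $17/4$ in absolute value. We claim that
$$\varphi_1=A_\Theta\ \Rightarrow\ (T\varphi)_2=B_\Theta,\qquad\varphi_2=B_\Theta\ \Rightarrow\ (T\varphi)_1=A_{F(\Theta)}.\tag{9}$$

For the first implication, the $i$th function in $\mathcal K_2$ forces
$$\mu'=-\tfrac12(\mu+16L_i^\top\eta)-16L_i^\top\eta'.$$
Apart from the term $9\|\eta'\|_1$, the objective is then Lipschitz in $\eta'$ for the 1-norm, with constant at most $8+1$. The choice $\eta'=0$ is feasible because $\|16L_i^\top\|_1\le1$, so it is optimal. Substituting it and maximizing over $i$ gives $B_\Theta$.

For the second implication, $\eta'=-\frac12(\mu+\eta)-\mu'$. Apart from $9\|\mu'\|_1$, the objective has Lipschitz constant at most $17/8$ in $\mu'$. The feasible choice $\mu'=0$ is therefore optimal, and it gives $A_{F(\Theta)}$.

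The other two components of (8) read
$$(T\varphi)_3=\Big(\min_{\xi'\in\Xi,\ \sigma'=-\sigma/2}\Big[\varphi_1(\xi')+\varphi_4(\xi')+\max_{z\in\Gamma_0\cap H'}\big((\sigma-\tau')z_6-\langle\mu'+\eta',z\rangle\big)\Big]\Big)_+,\tag{10}$$
$$(T\varphi)_4=\Big(\min_{\xi'\in\Xi,\ \tau'=-\tau/2}\big[\varphi_3(\xi')+|\sigma'-\tau|\big]\Big)_+.\tag{11}$$
They depend only on $\sigma$ and only on $\tau$, respectively. Define
$$\varphi^0=(A_{\Gamma_0},B_{\Gamma_0},\sigma_+,\tau_+),\qquad\varphi^*=(A_\Gamma,B_\Gamma,0,0).$$
Use (9), the choice $\sigma'=\tau$ in (11), and $\mu'=\eta'=0$ in (10). With $\tau'=0$ in (10) we get $T\varphi^0\le\varphi^0$. With $\tau'=\sigma$ we get $T\varphi^*=\varphi^*$.

Thus $T$ preserves the order interval $[\bar\varphi,\varphi^0]$, and all values in this interval lie in $[-5,5]$. The iterates $\varphi^k=T^k\varphi^0$ decrease, and
$$\varphi_1^k=A_{\Gamma_{\lceil k/2\rceil}},\qquad\varphi_2^k=B_{\Gamma_{\lfloor k/2\rfloor}}.\tag{12}$$

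**Step 2: the instance.** For $\varphi$ in this interval, let
$$Y(\varphi)=\{(a,\xi)\mid\xi\in\Xi,\ \ a\ge\varphi(\xi),\ \ 2a_j+\Psi_j(a,\xi)\le100\text{ for all }j\}.$$
Put $\bar Y=Y(\bar\varphi)$ and $Y_0=Y(\varphi^0)$, which are rational polytopes. Let $Q$ be a cube containing $3\bar Y$. For $\kappa\in\mathcal K_j$, put
$$K_{j,\kappa}=\{(a,\xi)\in Q\mid a_j\ge100+\kappa(\xi)\}.$$
Define $U$ and $D$ from these polytopes as in Lemma 1. Set $X=\bar Y+D$, so that $X\ominus D=\bar Y$, and set $C_0=Y_0+D$.

For each $\xi\in\Xi$ and each $j$, we claim that
$$\max\{2a_j\mid(a,\xi)\in Y(\varphi)\}=100-\Psi_j(\varphi(\xi),\xi).\tag{13}$$
The inequality $\le$ holds because $\Psi_j$ is nondecreasing in $a$. For equality, take $a_i=\varphi_i(\xi)$ for $i\ne j$, and let $2a_j$ equal the right side. The $j$th constraint holds because $\Psi_j$ does not involve $a_j$. All the $|\Psi_i|$ are at most $15$ on $[-5,5]^4\times\Xi$, so $42\le a_j\le58$. The coefficient of $a_j$ in any other $\Psi_i$ is at most $1$. Hence $2a_i+\Psi_i\le10+15+63<100$, which proves (13).

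A point $(a,\xi)\in\bar Y$ lies in $K_{j,\kappa}-2Y(\varphi)$ exactly when some $(a',\xi')\in Y(\varphi)$ satisfies
$$a_j+2a_j'\ge100+\kappa(\xi+2\xi').$$
By (13), this says that $a_j$ is at least the minimum in (8). Therefore
$$\Phi(Y(\varphi))=Y(T\varphi).$$
By Lemma 1, we have an instance, and $Y_k=Y(\varphi^k)$.

**Step 3: the maximal RCIS.** Let $Y_{max}=C_{max}\ominus D$. Since $T\varphi^*=\varphi^*$, the set $Y(\varphi^*)+D$ is an RCIS. Hence $Y(\varphi^*)\subseteq Y_{max}$.

Conversely, $Y_{max}=\Phi(Y_{max})\subseteq\bar Y$, so $Y_{max}\subseteq Y(T^k\bar\varphi)$ for all $k$. The first two components of $T$ depend only on $(\varphi_1,\varphi_2)$, and they form a $\frac12$-contraction in the supremum norm. The first two components of $T^k\bar\varphi$ therefore tend to $(A_\Gamma,B_\Gamma)$. The last two are nonnegative. Thus $Y_{max}=Y(\varphi^*)$.

**Step 4: the lower bound.** Let $z\in\Gamma_k\cap H'$. By (12), $\varphi_1^m\ge\langle\mu+\eta,z\rangle$ for $m\le k$. Induction on $m$, using this $z$ in (10) and $0\le z_6\le1$ in (11), gives
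$$\varphi_3^m\ge z_6\sigma,\qquad\varphi_4^m\ge z_6\tau\qquad(m\le k).$$
So $a_3\ge z_6\sigma$ on $Y_k$.

Let $y^*$ be the point with $\sigma=1$ and all other coordinates zero. Let $y^\circ$ be the point with $a=(5,5,5,5)$ and $\xi=0$. Then $y^*\in Y_{max}$ and $y^\circ+\frac13\mathbb B\subseteq Y_0$. Consequently,
$$y^*+D\subseteq C_k+e_k\mathbb B,\qquad y^\circ+\tfrac13\mathbb B+D\subseteq C_k.$$
Add $3e_k$ times the second inclusion to the first, and cancel $e_k\mathbb B$. This gives
$$\frac{y^*+3e_ky^\circ}{1+3e_k}\in Y_k.$$
At this point, the inequality $a_3\ge z_6\sigma$ reads $15e_k\ge z_6$. With Lemma 2(c), this proves part (b). It also shows that $e_k\not\to0$ if $M$ fails to halt on some input.

**Step 5: convergence.** Suppose that $M$ halts on every input. Let $\psi_3(\sigma)$ and $\psi_4(\tau)$ be the pointwise limits of $\varphi_3^k$ and $\varphi_4^k$. They are nonnegative and vanish on $[-1,0]$. By (11), $\psi_4\le\psi_3$.

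For $s>0$, define
$$
\begin{aligned}
r(s)&=\min_{\|w\|_1\le1}\ \max_{z\in\Gamma_0\cap H'}\big[h_\Gamma(w)+sz_6-\langle w,z\rangle\big]\\
&=\max_{z\in\Gamma_0\cap H'}\big[sz_6-\operatorname{dist}_\infty(z,\Gamma)\big].
\end{aligned}
$$
The second equality is the minimax theorem. Since $\Gamma\cap H'\ne\emptyset$, we have $r(s)\ge0$. A maximizer $z(s)$ is thus within distance $s$ of $\Gamma$. As $s\to0$, its limit points lie in $\Gamma\cap H'$, where $z_6=0$ by Lemma 2(b). Hence $r(s)/s\le z_6(s)\to0$.

Let $0<s\le\sigma\le1$. In (10), choose $\tau'=\sigma-s$, $\eta'=0$ and $\mu'=w$, where $w$ attains $r(s)$. Letting $k\to\infty$ gives
$$\psi_3(\sigma)\le\psi_3(\sigma-s)+r(s).$$
Applying this $m$ times with $s=\sigma/m$ yields $\psi_3(\sigma)\le m\,r(\sigma/m)$, which tends to $0$. Therefore $\varphi^k\to\varphi^*$ pointwise, and $\bigcup_kY_k$ contains the interior of $Y_{max}$.

The convex set $\bigcup_k(2U-2Y_k)$ is then dense in $2U-2Y_{max}$, so it contains the interior of that set. By (4), $\bigcup_kC_k$ contains $\operatorname{int}C_{max}$, which is dense in $C_{max}$. Since the $C_k$ increase and $C_{max}$ is compact, $e_k\to0$. This completes the proof of Theorem 3. ∎

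## V. Worked Example

Theorem 4 already makes $k_0$ unbounded in dimension three. Fix $m\ge1$, take $r=1$, and let
$$Z_1=\{0,2,\dots,2m\},\qquad Z_2=-\{1,3,\dots,2m-1\},\qquad Z_3=\{0\}.$$
Consider the integers in $W_1^k\cup(-W_2^k)$. One of them survives a step of (5) exactly when it lies between two survivors of the opposite parity. Hence, for $k\le m$,
$$W_1^k\cup(-W_2^k)=\{k,k+1,\dots,2m-k\},\qquad W_3^k=\{0\}.$$
All three sets first become empty at $k=m+1$. The resulting instance in $\mathbb R^3$ has $k_0=m+2$, for every rational $\alpha<0$.

## VI. Discussion

Without disturbances, the iteration converges if the system is stabilizable and both the safe set and $C_0$ are compact convex neighborhoods of the origin [2, Proposition 30]. The convergence is then exponential [1]. For $\alpha=-1/2$, our instances meet all these hypotheses except $D=\{0\}$, and the plant is stable and fully actuated. The behavior in Theorems 2 and 3 is therefore caused by the disturbance.

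Several neighboring problems are known to be hard. Point-to-point reachability of linear systems is undecidable for certain nonconvex input sets, and it is as hard as the Positivity Problem for polytopic ones [10]. Checking control invariance of a polytope given by inequalities is coNP-complete [11]. Stability of linear predictive control is undecidable [12]. These results, like [5], do not address the convergence of the inside-out iteration. The operator $\Phi$ in Lemma 1 is the predecessor operator of a Minkowski game [5] with an added reflection and scaling. Its realization by one pair $(U,D)$ is the set version of the familiar way of writing a minimum of convex functions as a difference of convex functions.

Our instances are worst cases and are not generic. In Theorem 2, adding any ball to $U$ gives $k_0=1$. The dimensions are fixed, but the polytopes depend on the machine. Corollary 1 also leaves room for procedures that estimate the rate after the test of [1] has succeeded.

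## VII. Conclusion

For rational polytopic data, the interior condition of [1] can be confirmed by a finite computation, but its failure cannot be confirmed in general. No finitely confirmable condition captures convergence exactly. Without the interior condition, convergence can be as slow as computability permits. All of this occurs for the single plant $x(t+1)=-\frac12x(t)+u(t)+d(t)$, in dimensions 14 and 18. We do not know the smallest dimensions in which it occurs.

## Appendix

### A. Proof of Theorem 1

Assume $k_0<\infty$. Then $C_0\subseteq\operatorname{int}X$. If $\alpha=0$, then $C_1=X$ and we are done.

Let $\alpha>0$ and $Y_k=C_k\ominus D$, so that $C_{k+1}=X\cap\alpha^{-1}(Y_k-U)$. Suppose that some $p\ne0$ satisfies
$$\alpha^{-1}\big(h_{Y_0}(p)+h_{-U}(p)\big)\le h_{Y_0}(p)+h_D(p).$$
Whenever $h_{Y_k}(p)\le h_{Y_0}(p)$, it follows that
$$h_{C_{k+1}}(p)\le h_{Y_0}(p)+h_D(p)\le h_{C_0}(p),$$
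and hence $h_{Y_{k+1}}(p)\le h_{Y_0}(p)$. By induction, this contradicts $k_0<\infty$.

No such $p$ exists, so $Y_0+D\subseteq\operatorname{int}C_1$. Thus $Y_0+\epsilon\mathbb B\subseteq Y_1$ for some $\epsilon>0$. Then $C_0+\alpha^{-1}\epsilon\mathbb B\subseteq\alpha^{-1}(Y_1-U)$, and so $C_0\subseteq\operatorname{int}C_2$.

Now let $\alpha=-1/\beta<0$ and $D=\{0\}$. Put $C'=\beta U-\beta C_0$, which contains $C_0$. Suppose that $h_{C'}$ and $h_{C_0}$ agree at both $p$ and $-p$ for some $p\ne0$. By induction, every $h_{C_k}$ agrees with them at these two points, contradicting $k_0<\infty$.

So for each $p\neq0$, we have $h_{C'}>h_{C_0}$ at $p$ or at $-p$. Since $C_0\subseteq\operatorname{int}X$, the same strict inequality holds for $C_1=X\cap C'$. In either case,
$$\beta h_U(p)+\beta h_{C_1}(-p)>h_{C_0}(p).$$
Hence $C_0\subseteq\operatorname{int}C_2$. ∎

### B. Proof of Lemma 2

We combine the standard reduction to Post's correspondence problem [13], its encoding by contractions [6], and a squaring device familiar from probabilistic automata [14].

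*Rewriting.* We may assume that $M$ has one tape, infinite to the right. Its left end marker $\triangleright$ is never overwritten or passed. A configuration is a word of tape symbols that ends in $\#$ and has one state letter, placed just before the scanned symbol. On input $\ell$, the machine starts in $\triangleright1^\ell s_0\#$.

Right and left moves are rules of the forms $sa\to a's'$ and $csa\to s'ca'$. For each nonhalting state $s$, the rule $s\#\to s\sqcup\#$ adds a blank. We add a new state $s_*$ with two rules: $s_*\#\to1s_*\#$, and the *launch* $s_*\#\to s_0\#$. A rewriting sequence from $\triangleright s_*\#$ either writes ones forever or launches $M$ on some input.

Let the pairs $(g_i,g_i')$ consist of all the rules, together with $(a,a)$ for each tape symbol $a$ and for $a=\#$. For a finite or infinite index sequence $\omega$, let $g_\omega$ and $g'_\omega$ be the concatenations. An infinite $\omega$ is a *match from* a configuration $w$ if $g_\omega=wg'_\omega$.

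The letter $\#$ occurs in a word $g_i$ only in the last position. So in a match, the first components of an initial block of pairs spell exactly $w$. This block contains exactly one rule, because $w$ has one state letter. Its second components therefore spell a successor of $w$, and the remaining indices form a match from that successor. Conversely, each rewriting step defines such a block. Thus matches from $w$ correspond to infinite rewriting sequences from $w$.

Likewise, a sequence of at least $k$ rewriting steps from $w$ to $w'$ gives a finite $\omega$ with
$$|\omega|\ge k,\qquad g_\omega w'=wg'_\omega.\tag{14}$$
Starting from $\triangleright s_*\#$, the launch on input $\ell$ occupies position $\sum_{j=0}^\ell(j+2)\le(\ell+2)^2$ of $\omega$.

*Affine maps.* Choose a base $b\ge32$ large enough to give the letters distinct digits in $\{1,\dots,b-2\}$. Let $[w]$ be the number $0.w$ in base $b$. Distinct infinite words have distinct values. Let $\chi_i=1$ for the launch and $\chi_i=0$ for all other pairs. Put
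$$\nu(x,y,t)=(x,y,x^2,xy,y^2,t).$$
Expanding the products in
$$F_i(\nu(x,y,t))=\nu\Big([g_i]+b^{-|g_i|}x,\ \ [g_i']+b^{-|g'_i|}y,\ \ \frac{\chi_i+t}{16}\Big)$$
defines an affine map $F_i$ of $\mathbb R^6$. Its coefficients are nonnegative. In each row, they sum to at most $1$ with the constant term, and to at most $1/16$ without it. So $F_i(\Gamma_0)\subseteq\Gamma_0$ and $\|L_i\|_\infty\le1/16$.

Write $\chi(\omega)=\sum_{m\ge1}\chi_{\omega_m}16^{-m}$, and let
$$\Lambda=\{\nu([g_\omega],[g'_\omega],\chi(\omega))\mid\omega\text{ infinite}\}.$$
This set is compact, and $\Lambda=\bigcup_iF_i(\Lambda)$. Hence $\Gamma_k$ contains $\operatorname{conv}\Lambda$ and lies within $16^{-k}$ of it in the maximum norm. It follows that $\Gamma=\operatorname{conv}\Lambda=F(\Gamma)$.

*Half-spaces.* For a configuration $w$, let $q_w$ be the affine function with
$$q_w(\nu(x,y,t))=\big(x-[w]-b^{-|w|}y\big)^2.$$
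It is nonnegative on $\Lambda$, where it vanishes exactly at the points of matches from $w$. Thus $\Gamma\cap\{q_w\le0\}$ is the convex hull of those points. Define $H=\{q_w\le0\}$ with $w=\triangleright s_0\#$, and define $H'$ in the same way with $w=\triangleright s_*\#$.

If $M$ halts on input $0$, there is no match from $\triangleright s_0\#$. Then $\Gamma\cap H=\emptyset$, and by compactness some $\Gamma_k$ misses $H$.

From $\triangleright s_*\#$ there is always the match that never launches, and it has $\chi(\omega)=0$. It is the only match if $M$ halts on every input. This proves (b).

Finally, if (14) holds, then the point
$$F_{\omega_1}\circ\dots\circ F_{\omega_{|\omega|}}(\nu([w'],0,0))=\nu([wg'_\omega],[g'_\omega],\chi(\omega))$$
lies in $\Gamma_k$ and satisfies $q_w=0$. If $\omega$ contains the launch on input $\ell$, then $\chi(\omega)\ge\delta_\ell$. This proves (c) and the rest of (a). ∎

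### C. Proofs of the corollaries

For an instance, the sets $C_k$ and $Pre^k(X)$ are computable rational polytopes. For each given $k$, one can therefore test whether $k_0\le k$.

*Proof of Corollary 1.* An algorithm for bounding $k_0$, followed by this test, would decide halting by Theorem 2(a).

Suppose instead that an algorithm returns constants for (2), and run it on an instance from Theorem 2. If the output does not have the required form, then $k_0=\infty$. Otherwise, choose $k$ with $c\gamma^k<1/2$. If $k_0$ is finite, Theorem 2(b) gives $k_0\le N_0+kN$. One test again decides halting. ∎

*Proof of Corollary 2.* Put $\bar e_k=d_H(C_k,Pre^k(X))$. This sequence is nonincreasing, and its squares are computable rationals. It satisfies $\bar e_k\ge e_k$, and it tends to $0$ exactly when $e_k$ does. Rounding $\bar e_k$ up to a multiple of $2^{-k}$ and adding $2^{-k}$ proves (c).

Convergence is equivalent to the statement $\forall m\,\exists k:\ \bar e_k\le1/m$, which is $\Pi^0_2$. Theorem 3(a) gives hardness. This proves (a).

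For (b), let $t_\ell$ be the least index with $\epsilon_{t_\ell}\le\delta_{\ell+1}/15$. This sequence is computable, nondecreasing and unbounded. Let $M$ compute $t_\ell$ on input $\ell$, idle for $t_\ell$ steps, and halt. Its instance has $e_k\to0$ by Theorem 3(a). For $k>t_0$, choose $\ell\ge1$ with $t_{\ell-1}<k\le t_\ell$. Theorem 3(b) gives
$$e_k\ge\delta_\ell/15\ge\epsilon_{t_{\ell-1}}\ge\epsilon_k.$$
All the $e_k$ are positive. Multiplying the four polytopes by a large integer therefore extends the bound to the finitely many $k\le t_0$. ∎
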